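# Transform coder identification without lattice structure: a sharp threshold for generic scalar quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of an $N$-dimensional transform coder with uniform quantizers lies on a lattice, which can be recovered from slightly more than $N$ decoded vectors. We show that this guarantee cannot be extended to general scalar quantizers, and we determine what replaces it. We consider noiseless observations, unknown generic reconstruction levels, and independent quantization indices with collision probability $1/K$ and largest probability $O(1/K)$. As $N\to\infty$ and $K/N\to\infty$, exact identification has a sharp threshold at $\sqrt{NK}$ vectors for orthonormal transforms, and at $\sqrt{2NK}$ vectors for invertible transforms. For a uniformly random orthonormal transform and independent standard Gaussian levels, the transition is all-or-nothing: below the threshold, every estimator has vanishing overlap with the true basis. The results are information-theoretic, and no efficient algorithm is claimed.

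## I. INTRODUCTION

A transform coder applies a linear map to blocks of $N$ samples and quantizes each coefficient separately. Quantization leaves a footprint in the decoded blocks, from which one may try to infer the transform. Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro [1] studied this problem for uniform quantizers. They compute the lattice generated by $P$ decoded vectors, and bound the probability that it differs from the lattice of the coder by $\zeta(P-N)-1$ in an equidistribution model. For a wide class of i.i.d. indices, the limiting success probability follows from a theorem of Nguyen and Wood [2]. A few vectors beyond $N$ are enough, regardless of the rate.

Reconstruction levels need not be equally spaced, however. They may be companded, or trained on data. The decoded vectors then lie on a product of unknown finite sets, expressed in an unknown basis. We ask how many vectors are needed in this case.

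Earlier work addresses other forms of this question. Lattice reduction finds a hidden direction from $O(N)$ samples when the projections are integers, or integer combinations of a few real numbers [3][4]. Behr and Munk [5] characterize the identifiability of mixtures of sources over a known finite alphabet. Independent component analysis identifies the transform from the distribution of the output [6]. It gives approximate estimates from a number of samples linear in $N$ when the fourth moments are bounded away from those of a Gaussian [7]. To our knowledge, the sample complexity for large unknown alphabets has not been determined.

In this paper the observations are noiseless and the indices are independent. Each quantizer has $K$ effective levels, in the sense of Section II, with $N\to\infty$ and $K/N\to\infty$. For every fixed $\varepsilon\in(0,1)$ we prove the following.

1. For generic levels, $(1+\varepsilon)\sqrt{NK}$ vectors determine an orthonormal transform exactly, and $(1+\varepsilon)\sqrt{2NK}$ vectors determine an invertible one. The failure probability is $e^{-\Omega(N)}$ (Theorem 5.4).
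2. With $1-\varepsilon$ in place of $1+\varepsilon$, any estimator identifies the transform with probability at most $e^{-\Omega(N)}$, for almost every coder (Theorem 5.5). In particular, this holds for almost all levels in an arbitrarily small neighborhood of a uniform quantizer.
3. For a uniformly random orthonormal transform and independent standard Gaussian levels, $(1-\varepsilon)\sqrt{NK}$ vectors do not allow even approximate identification (Theorem 5.8).

For equiprobable indices of $R$ bits, the orthonormal threshold is $2^{R/2}\sqrt N$. Thus the independence from the rate found in [1] relies on arithmetic relations among the levels.

Our upper bound borrows from rigidity theory. Comparing tangent spaces at a generic point is an idea of Connelly [8]. Deducing uniqueness from rigidity after deleting a point parallels a theorem of Tanigawa [9] on bar frameworks. The approximate lower bound uses a truncated second moment, in the spirit of [10][11], together with a Brascamp–Lieb inequality on the orthogonal group [12].

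Section II states the problem and Section III collects the tools. Section IV defines the estimators, Section V contains the proofs, and Section VI discusses what remains open.

## II. PROBLEM STATEMENT

We write $[N]=\{1,\dots,N\}$. Let $W$ be an invertible $N\times N$ matrix with rows $w_i^T$. We take $\|w_i\|=1$, since scale factors can be absorbed in the quantizers. Two transforms are *equivalent* if their rows agree up to order and sign. To *identify* $W$ is to output an equivalent matrix.

The $i$-th quantizer has finitely many unknown reconstruction levels $r_{i,k}$. Let $a_{it}$ be its index in block $t$. The observations are the columns $x_1,\dots,x_P$ of

$$X=W^{-1}Y,\qquad y_{it}=r_{i,a_{it}}. \tag{1}$$

Once $W$ is known, so are the levels that occur in $Y$. The levels are *generic* if they are algebraically independent over $\mathbb Q$. Lebesgue-almost every table of levels is generic.

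The indices $a_{it}$ are independent, and $a_{it}$ has a distribution $\pi_i$ such that

$$\sum_k\pi_i(k)^2=\frac1K,\qquad \max_k\pi_i(k)\le\frac CK. \tag{2}$$

The simplest example is that of $K$ equiprobable indices. Another is a truncated Gaussian coefficient quantized with small cells of equal width.

Throughout, $C$ and $\varepsilon\in(0,1)$ are fixed, $N\to\infty$ and $K/N\to\infty$. We put $P_*=\sqrt{NK}$, so that $N\ll P_*\ll K$. An event holds *with high probability* (w.h.p.) if its probability is $1-e^{-\Omega(N)}$. An estimator is any measurable function of $X$, and it may depend on the $\pi_i$.

## III. BACKGROUND

We use four known facts.

*Derivations.* A derivation of $\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. Its values on an algebraically independent set can be prescribed arbitrarily. Indeed, one extends the set to a transcendence basis, and derivations extend to algebraic extensions in characteristic zero [13, Ch. VIII]. We apply $\partial$ to matrices entrywise.

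*Adapted sums.* Let $\xi_t\in[0,1]$ have conditional mean $\mu_t$ given the past. By convexity, for every real $\lambda$,

$$\mathbb E\exp\Big(\lambda\sum_t\xi_t-(e^\lambda-1)\sum_t\mu_t\Big)\le1. \tag{3}$$

Hence, if $\sum\mu_t=O(N)$ always, then $|\sum\xi_t-\sum\mu_t|\le\eta N$ w.h.p. for every fixed $\eta>0$.

*The Brascamp–Lieb inequality* [12, Prop. 10]. Let $O$ be uniform on $SO(N)$, and let $f_t\ge0$ depend only on the rows of $O$ in a set $T_t$. Suppose that each pair $\{i,j\}$ meets at most $1/\theta$ of the sets $T_t$. Then

$$\mathbb E\prod_t f_t^{\theta}\le\prod_t(\mathbb Ef_t)^{\theta}. \tag{4}$$

Repeated sets are allowed, by Hölder's inequality.

*Concentration* [14, Ch. 5]. If $f$ is $L$-Lipschitz on $SO(N)$ in the Frobenius norm, then

$$\Pr(f\ge\mathbb Ef+u)\le \exp(-\Omega(Nu^2/L^2)), \tag{5}$$

with an absolute implied constant.

## IV. ESTIMATORS FOR TRANSFORM IDENTIFICATION

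The footprint that survives for generic levels is the repetition of a level. For a row vector of length $P$, define its number of *ties* as $P$ minus its number of distinct entries. For a matrix $Z$, let $c(Z)$ be the total number of ties in its rows.

When $W$ is known to be orthonormal, we solve

$$\underset{V\in O(N)}{\text{maximize}}\quad c(VX). \tag{6}$$

For a general transform, we output the set of directions

$$\{v:\ \|v\|=1,\ c(v^TX)\ge(1+2\varepsilon)N\}. \tag{7}$$

Each row of $Y$ has about $P^2/(2K)$ ties. An orthonormal transform has about $N/2$ degrees of freedom per row, and a general one has about $N$. This count suggests the two thresholds. It does not show that the ties impose independent constraints, that distant solutions are absent, or that approximate recovery fails below the threshold. The next section proves these statements.

## V. ANALYSIS

### A. Statistics of the ties

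Define

$$T_t=\{i:\ a_{it}=a_{iu}\text{ for some }u<t\},\qquad D_i=\{t:\ a_{it}=a_{iu}\text{ for some }u\ne t\},$$

and let $c_i=|\{t:i\in T_t\}|$. When the levels are distinct, $c_i$ is the number of ties in row $i$ of $Y$. Given the indices of the first $t-1$ blocks, the events $i\in T_t$ are independent, with probabilities

$$p_{it}\le p:=CP/K.$$

For $P$ of order $P_*$, we have $p\to0$ and $Pp=O(N)$.

*Lemma 5.1:* Let $P/P_*\to s>0$, and fix $\eta>0$. W.h.p., for all $t\le P$ and $i\ne j$:

(a) $|p_{it}-t/K|\le\eta P/K$ and $|c_i-s^2N/2|\le\eta N$;

(b) $|T_t|\le\eta N$;

(c) $|D_i\cup D_j|\ge(2s^2-\eta)N$, and at most $\eta N$ of the sets $T_1,\dots,T_P$ contain both $i$ and $j$.

*Proof:* It suffices to obtain errors $O(\eta)$. By (3), w.h.p. $c_i$ is within $\eta N$ of $\sum_tp_{it}=O(N)$. The probability $p_{it}$ is the mass of the indices already seen. It therefore differs from $\sum_{u<t}\pi_i(a_{iu})$ by at most $Cc_i/K=o(P/K)$. The terms of this last sum are independent, lie in $[0,C/K]$, and have mean $1/K$. Hoeffding's maximal inequality gives the first part of (a), with failure probability $e^{-\Omega(P)}$. Summing over $t$ gives the second.

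Part (b) fails with probability at most $P2^Np^{\eta N}$. This is $e^{-\Omega(N)}$ because $P=O(N/p)$ and $p\to0$.

For (c), call $t$ exceptional if $i,j\in T_t$, or if block $t$ repeats, in row $i$ or $j$, the index of a block already involved in a tie in one of these two rows. When (a) holds, the conditional probability of this event is at most $p^2+O(N/K)$, which sums to $o(N)$. By (3), w.h.p. at most $\eta N$ blocks are exceptional. Every other block with $T_t\cap\{i,j\}\ne\emptyset$ adds two new elements to $D_i\cup D_j$. Thus $|D_i\cup D_j|\ge2(c_i+c_j-2\eta N)$. ∎

### B. Rigidity

In this subsection the levels are fixed and generic. Let $y_t$ be column $t$ of $Y$. A *flex* of a set of blocks is a skew-symmetric matrix $A$ such that

$$(Ay_t)_i=(Ay_u)_i\quad\text{whenever } a_{it}=a_{iu},$$

for $t,u$ in the set. It is an infinitesimal rotation that preserves the ties. The set is *rigid* if its only flex is zero.

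For $J\subseteq[N]$, let $\mathcal A_t(J)$ be the space of flexes of the first $t$ blocks whose rows outside $J$ vanish. Let $d_t(J)$ be its dimension.

*Lemma 5.2:* For every vector $z$ that vanishes on $T_t$, the drop $d_{t-1}(J)-d_t(J)$ is at least the rank of the map $A\mapsto(Az)_{T_t}$ on $\mathcal A_{t-1}(J)$.

*Proof:* For $i\in T_t$, choose $u(i)<t$ with $a_{i,u(i)}=a_{it}$. The drop is the rank of

$$A\mapsto\big((Ay_t-Ay_{u(i)})_i\big)_{i\in T_t}.$$

The space $\mathcal A_{t-1}(J)$ has a basis over the field generated by the levels already seen. In this basis the matrix of the map is affine in the new levels $(y_{jt})_{j\notin T_t}$, and its linear part is the map in the statement. If a minor of the linear part is nonzero at some $z$, the corresponding minor of the full matrix is a nonzero polynomial. It does not vanish at the new levels, which are algebraically independent over that field. ∎

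*Lemma 5.3:* Let $P=\lceil(1+\varepsilon)P_*\rceil$. W.h.p., every set of $P-1$ of the blocks is rigid.

*Proof:* Put $P_1=\lceil(1+\varepsilon/2)P_*\rceil$, $\delta=(\varepsilon/25)^2$ and $\eta=\varepsilon\delta/4$.

*Step 1: w.h.p. $d_{P_1}([N])\le\delta N^2$.* Call $J$ *spread* at time $t$ if

$$d_t(J)-d_t(J\setminus I)\ge\delta N|I|\quad\text{for all }I\subseteq J. \tag{8}$$

The left side is the dimension of the restriction of $\mathcal A_t(J)$ to the rows in $I$. It is nonincreasing in $t$, so a spread set was spread at all earlier times.

Suppose $J$ is spread at time $t-1$. For $T\subseteq[N]$, let $I(T)$ be the set of $i\in J\setminus T$ such that row $i$ vanishes throughout $\mathcal A_{t-1}(J\setminus T)$. This space is contained in $\mathcal A_{t-1}(J\setminus I(T))$. Hence

$$\delta N|I(T)|\le d_{t-1}(J)-d_{t-1}(J\setminus T)\le N|T|.$$

Call $i\in T_t\cap J$ *wasted* if $i\in I(T_t\setminus\{i\})$. Given the past, the expected number of wasted elements is

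$$\sum_{i\in J}\frac{p_{it}}{1-p_{it}}\Pr\big(i\in I(T_t)\big)\le\frac{2p\,\mathbb E|T_t|}{\delta}\le\frac{2p^2N}\delta. \tag{9}$$

If $i\in T_t\cap J$ is not wasted, some $A\in\mathcal A_{t-1}(J)$ has row $i$ nonzero and all other rows in $T_t$ zero. By skew-symmetry, row $i$ is supported outside $T_t$. For almost every $z$ vanishing on $T_t$, the vector $(Az)_{T_t}$ is therefore a nonzero multiple of the coordinate vector $e_i$. By Lemma 5.2, $d_{t-1}(J)-d_t(J)$ is at least the number of elements of $T_t\cap J$ that are not wasted.

Let $\xi_t$ be the number of wasted elements divided by $\eta N$ and capped at $1$. Set $\xi_t=0$ if $J$ is not spread at time $t-1$. By (9), the conditional means sum to $O(Pp^2)=o(N)$. Taking $\lambda=1$ in (3) gives $\Pr(\sum\xi_t\ge N)\le e^{-N+o(N)}$. We take a union bound over the $2^N$ sets $J$, and use Lemma 5.1(b) to remove the cap. W.h.p., no set that is spread at time $P_1$ has more than $\eta N^2$ wasted elements in total.

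By Lemma 5.1(a), w.h.p. each row has at least $(1+\varepsilon)N/2$ ties by time $P_1$. A set $J$ spread at that time then satisfies

$$|J|N/2\ge d_0(J)\ge(1+\varepsilon)|J|N/2-\eta N^2,$$

so $|J|\le\delta N/2$. Now choose $J$ to maximize $d_{P_1}(J)-\delta N|J|$. Maximality implies (8), and hence

$$d_{P_1}([N])-\delta N^2\le |J|^2/2-\delta N|J|\le0.$$

*Step 2: w.h.p. $d_{P-1}([N])=0$.* Write $\mathcal A=\mathcal A_{t-1}([N])$ and suppose $d=\dim\mathcal A>0$. We construct from $\mathcal A$ at least $\sqrt d$ pairs $(i,j(i))$, with distinct first entries and $j(i)\ne i$. Call a pair successful if $i\in T_t$ and $j(i)\notin T_t$. The construction ensures that the dimension drops by at least the number of successful pairs.

Suppose first that the restriction of $\mathcal A$ to some column $j$ has dimension at least $\sqrt d$. Choose at least $\sqrt d$ rows $i$ for which the entries $A_{ij}$ are independent linear functionals on $\mathcal A$, and set $j(i)=j$. If $j\notin T_t$, apply Lemma 5.2 with $z=e_j$.

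Otherwise, by skew-symmetry, the restriction to each row has dimension less than $\sqrt d$. Setting rows $1,2,\dots,N$ to zero in turn must then lower the dimension at least $\sqrt d$ times. For each row $i$ where this happens, choose a matrix in $\mathcal A$ whose earlier rows vanish and which has a nonzero entry $(i,j(i))$. For almost every $z$ vanishing on $T_t$, the successful pairs give vectors $(Az)_{T_t}$ with distinct first nonzero positions. Lemma 5.2 applies again.

Let $\xi_t$ be the fraction of successful pairs, using the single pair $(1,2)$ if $d=0$. When $d>0$, the dimension drops by at least $\xi_t\sqrt d$, so its square root drops by at least $\xi_t/2$. There are at least $\varepsilon P_*/3$ times $t$ with $P_1<t<P$. By Lemma 5.1(a), w.h.p. the conditional mean of $\xi_t$ is at least $P_*/(2K)$ at all of them, and it is always at most $p$. By (3), w.h.p. $\sum\xi_t\ge\varepsilon N/12$. The square root of the dimension starts at no more than $\varepsilon N/25$, so it reaches zero.

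*Step 3: deleting an arbitrary block.* By exchangeability, the blocks other than $t$ are rigid w.h.p. Given their indices, block $t$ is involved in a tie with probability at most $Np$. The probability that deleting some block involved in a tie leaves a nonrigid set is therefore at most $PNp\,e^{-\Omega(N)}=e^{-\Omega(N)}$. Deleting any other block does not change the flexes of the full set, which is rigid by Step 2. ∎

### C. Probability of success

We now pass from rigidity to uniqueness. If more vectors are available than the theorem requires, the surplus can be discarded.

*Theorem 5.4:* Assume the model of Section II, with generic levels.

(i) If $W$ is orthonormal and $P=\lceil(1+\varepsilon)\sqrt{NK}\rceil$, then w.h.p. every solution of (6) is equivalent to $W$.

(ii) If $W$ is invertible and $P=\lceil(1+\varepsilon)\sqrt{2NK}\rceil$, then w.h.p. the set (7) equals $\{\pm w_1,\dots,\pm w_N\}$.

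*Proof:* Let $\mathcal Y$ be the space of matrices $Z$ with $z_{it}=z_{iu}$ whenever $y_{it}=y_{iu}$. Its dimension is $NP-c(Y)$. Since the levels are generic, every $Z\in\mathcal Y$ equals $\partial Y$ for some derivation $\partial$.

(i) Assume the conclusions of Lemma 5.3 and of Lemma 5.1, with $s=1+\varepsilon$ and $\eta=1/10$. Let $V$ solve (6), and put $Q=VW^T$ and $Y'=QY$. Then $c(Y')\ge c(Y)$. Define $\mathcal Y'$, $c_i'$ and $D_i'$ from the ties of $Y'$.

Take $Z=\partial Y\in\mathcal Y$. Equal numbers have equal derivatives, so $\partial Y'\in\mathcal Y'$. The product rule gives

$$Z=Q^T\partial Y'-(Q^T\partial Q)Y,$$

and $Q^T\partial Q$ is skew-symmetric because $Q^TQ=I$. Writing $\mathcal S$ for the space of skew-symmetric matrices, we obtain

$$\mathcal SY+\mathcal Y\subseteq\mathcal SY+Q^T\mathcal Y'. \tag{10}$$

By rigidity, the left side has dimension $\binom N2+NP-c(Y)$. The right side has dimension at most $\binom N2+NP-c(Y')$. Hence $c(Y')=c(Y)$, and (10) is an equality.

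Let $q_i^T$ be row $i$ of $Q$, and let $t\notin D_i'$. Then $e_ie_t^T\in\mathcal Y'$, so equality in (10) gives

$$q_ie_t^T=AY+Z\quad\text{for some }A\in\mathcal S,\ Z\in\mathcal Y.$$

Outside column $t$ we have $AY=-Z$. Thus $A$ is a flex of the other $P-1$ blocks, and $A=0$. It follows that $q_ie_t^T\in\mathcal Y$, which forces $q_{ij}=0$ whenever $t\in D_j$. In other words,

$$q_{ij}\ne0\quad\Longrightarrow\quad D_j\subseteq D_i'.$$

If $q_i$ has two nonzero entries, Lemma 5.1 now gives

$$c_i'\ge|D_i'|/2\ge(s^2-\eta/2)N>\max_jc_j.$$

The remaining rows of $Q$ have the form $\pm e_j^T$ with distinct $j$, and for them $c_i'=c_j$. Since $\sum c_i'=\sum c_j$, no row has two nonzero entries. Thus $Q$ is a signed permutation.

(ii) Apply Lemma 5.1 with $s=\sqrt2(1+\varepsilon)$ and $\eta=\varepsilon^2$. Every $c_i$ is at least $(1+2\varepsilon)N$, so (7) contains all $\pm w_i$. For any other unit vector $v$, we have $v^TX=q^TY$, where $q$ has nonzero entries in two positions $i,j$.

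Let $U_i,U_j,U'\subseteq\mathbb R^P$ be the spaces of vectors that respect the ties of row $i$ of $Y$, row $j$ of $Y$, and $q^TY$, respectively. Apply to $q^TY$ the derivations for which $\partial Y$ is supported on rows $i$ and $j$. This gives

$$U_i+U_j\subseteq U'+\operatorname{rowspace}(Y).$$

Consequently $c(q^TY)=\operatorname{codim}U'\le N+\dim(U_i^\perp\cap U_j^\perp)$. The last nonzero entry of a nonzero vector in $U_i^\perp$ is at a position $t$ with $i\in T_t$. The vectors of a $d$-dimensional space have $d$ distinct last nonzero positions. Lemma 5.1(c) therefore gives $c(q^TY)\le(1+\varepsilon^2)N$, and $v$ is not in (7). ∎

### D. A lower bound for exact identification

*Theorem 5.5:* Assume the model of Section II. Let $\mathcal W=O(N)$ and $P\le(1-\varepsilon)\sqrt{NK}$, or let $\mathcal W$ be the manifold of invertible matrices with unit rows and $P\le(1-\varepsilon)\sqrt{2NK}$. Fix any estimator. For almost every $W\in\mathcal W$ and table of levels, it identifies $W$ with probability at most $e^{-\Omega(N)}$.

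*Proof:* The dimension of $\mathcal W$ is $\binom N2$ or $N(N-1)$, respectively. By Lemma 5.1(a), w.h.p. $\sum c_i<\dim\mathcal W$. Fix an index array with this property, and let $\mathcal Y$ be the space of matrices respecting its ties. The analytic map

$$\mathcal W\times\mathcal Y\to\mathbb R^{N\times P},\qquad(W,Y)\mapsto W^{-1}Y,$$

has a domain of dimension greater than $NP$. Outside a null set its rank is locally constant, so in local coordinates it is a projection with fibers of positive dimension. The estimator succeeds at finitely many points of each fiber, since its output is equivalent to finitely many matrices $W$, and $Y=WX$. By Fubini's theorem, it succeeds only on a null set of coders. There are finitely many index arrays, so the union of these null sets is null. ∎

### E. A lower bound for approximate identification

Theorem 5.5 does not exclude a good approximation of $W$. To measure approximate recovery, define the overlap of two orthonormal transforms by

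$$\kappa(V,W)=\frac1N\sum_{i,j}\langle v_i,w_j\rangle^4=\langle\Phi(V),\Phi(W)\rangle,\qquad\Phi(W)=\frac1{\sqrt N}\sum_iw_i^{\otimes4}.$$

Here $\|\Phi(W)\|=1$, and $\kappa=1$ exactly for equivalent transforms. If $\kappa\to0$, all but $o(N)$ rows of $W$ are nearly orthogonal to every row of $V$.

For independent uniform $W,W'$, the mean overlap is $3/(N+2)$. The overlap is a $4/\sqrt N$-Lipschitz function of $O=WW'^T$. It is unchanged by changing the sign of a row, so (5) applies. For fixed $\delta>0$ and large $N$,

$$\Pr(\kappa(W,W')>\delta)\le e^{-\alpha\delta^2N^2}, \tag{11}$$

where $\alpha>0$ is absolute.

Let $P=\lfloor(1-\varepsilon)P_*\rfloor$ and fix $0<\eta\le\varepsilon^2/4$. Call an index array *regular* if $c_i\le(1-\varepsilon)N/2$ and $|T_t|\le\eta N$ for all $i,t$. By Lemma 5.1, this holds w.h.p. Given two arrays $a,a'$, let $O_t$ be the submatrix of $O$ with rows in $T_t$ and columns in $T_t'$. The second moment will be controlled by

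$$\Lambda=\prod_t\det(I-O_tO_t^T)^{-1/2},\qquad H=\sum_t\max_{\sigma,\sigma'}\sigma^TO_t\sigma',$$

where $\sigma,\sigma'$ range over sign vectors. Empty submatrices contribute $1$ and $0$, respectively.

*Lemma 5.6:* For large $N$, fixed regular arrays $a,a'$ and uniform $O\in O(N)$, we have $\mathbb E\Lambda^{1+\varepsilon}\le\exp(\eta N^2/\varepsilon^2)$.

*Proof:* Put $h=(1-\varepsilon^2)N/2$, $\theta=1/((1-\varepsilon)N)$ and $f_t=\det(I-O_tO_t^T)^{-h}$. Then $\Lambda^{1+\varepsilon}=\prod_tf_t^\theta$. The $f_t$ are unchanged by changing the sign of a row, so we may take $O\in SO(N)$. A pair $\{i,j\}$ meets at most $c_i+c_j\le1/\theta$ of the sets $T_t$. Hence (4) applies.

To compute $\mathbb Ef_t$, let $k=|T_t|$ and $k'=|T_t'|$. The rows of $O$ in $T_t$ are distributed as $(BB^T)^{-1/2}B$, for a $k\times N$ standard Gaussian matrix $B$. This frame is independent of $BB^T$. If $B_1$ consists of the columns of $B$ outside $T_t'$, then

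$$\det(B_1B_1^T)=\det(BB^T)\det(I-O_tO_t^T),$$

with independent factors on the right. The Gram determinant of a $k\times n$ standard Gaussian matrix is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-k+1}$. Therefore

$$\mathbb Ef_t=\prod_{l=0}^{k-1}\frac{\Gamma\big(\frac{N-k'-l}2-h\big)\,\Gamma\big(\frac{N-l}2\big)}{\Gamma\big(\frac{N-k'-l}2\big)\,\Gamma\big(\frac{N-l}2-h\big)}.$$

All arguments are at least $(\varepsilon^2-2\eta)N/2\ge\varepsilon^2N/4$. The logarithm of each factor is an integral of $(\log\Gamma)''$ over a rectangle with sides $h$ and $k'/2$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, we get $\log\mathbb Ef_t\le2kk'/\varepsilon^2$. Finally, regularity gives $\theta\sum_t|T_t||T_t'|\le\eta N^2/2$. ∎

*Lemma 5.7:* For independent random arrays $a,a'$ and fixed $\beta>0$, we have $\mathbb Ee^{\beta H}\le e^{o(N^2)}$, uniformly in $O\in O(N)$.

*Proof:* Fix $\lambda\ge\max(1,\beta)$. For large $N$ we have $pe^{\lambda^2}\le\lambda^{-2}$. Then, for all real $u$,

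$$1+p(e^{\lambda|u|}-1)\le e^{2p+u^2}. \tag{12}$$

Indeed, the left side is at most $1+2p$ if $|u|\le1/\lambda$, at most $1+u^2$ if $1/\lambda<|u|<\lambda$, and at most $e^{u^2}$ otherwise.

Condition on both arrays before time $t$, and on $T_t'$. For a sign vector $\sigma'$ on $T_t'$, extended by zeros, put $u=O\sigma'$. Then $\|u\|^2=|T_t'|$ and $\max_\sigma\sigma^TO_t\sigma'=\sum_{i\in T_t}|u_i|$. By (12),

$$\mathbb E\exp\Big(\lambda\sum_{i\in T_t}|u_i|\Big)\le e^{2pN+|T_t'|}.$$

Sum over $\sigma'$ and use $\mathbb E(2e)^{|T_t'|}\le e^{5pN}$. The $t$-th term of $H$ thus has conditional exponential moment at most $e^{7pN}$. Hence $\mathbb Ee^{\lambda H}\le e^{7PpN}\le e^{7CN^2}$. Jensen's inequality gives $\mathbb Ee^{\beta H}\le e^{7C\beta N^2/\lambda}$, and $\lambda$ can be arbitrarily large. ∎

*Theorem 5.8:* Assume the model of Section II. Let $W$ be uniform on $O(N)$ and let the levels be standard Gaussian, all independent of one another and of the indices. If $P\le(1-\varepsilon)\sqrt{NK}$, then

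$$\sup_{\widehat W}\ \mathbb E\,\kappa(\widehat W(X),W)\longrightarrow0,$$

where the supremum is over all estimators with values in $O(N)$.

*Proof:* We may take $P=\lfloor(1-\varepsilon)P_*\rfloor$. Fix $\delta>0$, and let $\eta$ be small in terms of $\delta$ and $\varepsilon$.

*Step 1: smoothing and truncation.* Given $W$ and $a$, the law of $X$ may have no density, so we first soften the ties. For $i\in T_t$, let $u(i,t)$ be the first block with the same index as block $t$ in row $i$. Fix $0<\rho<1$, take independent standard Gaussians $g_{it}$, and put

$$y^\rho_{it}=\begin{cases}g_{it},&i\notin T_t,\\ \rho\,y^\rho_{i,u(i,t)}+\sqrt{1-\rho^2}\,g_{it},&i\in T_t.\end{cases}$$

As $\rho\to1$, the matrix $X^\rho=W^TY^\rho$ converges to an observation from the original model. All bounds below are uniform in $\rho$.

Let $\gamma$ denote standard Gaussian measure. Let $M$ be the density of a standard Gaussian pair with correlation $\rho$, relative to an independent pair. Given $W,a$, the density of $X^\rho$ with respect to $\gamma$ is $\ell=\prod_tm_t$, where

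$$m_t=\prod_{i\in T_t}M(w_i^Tx_t,b_{ti}),\qquad b_t=(w_i^Tx_{u(i,t)})_{i\in T_t}.$$

Note that $b_t$ depends on $X$ only through $x_1,\dots,x_{t-1}$.

Choose $\tau$ such that $\mathbb E(|g|-\tau)_+^2\le\eta^4$ for a standard Gaussian $g$. Let $\bar b_t$ be $b_t$ with its entries clipped to $[-\tau,\tau]$. Let $\mathcal G$ be the event that $a$ is regular and

$$\sum_t\|b_t\|^2\le N^2/\eta,\qquad\sum_t\|b_t-\bar b_t\|^2\le\eta^3N^2. \tag{13}$$

For regular $a$, the vectors $b_t$ have at most $N^2/2$ entries in total, each standard Gaussian. Markov's inequality gives $\Pr(\mathcal G^c)\le\eta+o(1)$. Write $\tilde\ell=\ell\,\mathbf 1_{\mathcal G}$.

*Step 2: two independent coders.* Let $(W',a')$ be an independent copy of $(W,a)$, and use primes for its quantities, evaluated at the same $X$. Put $O=WW'^T$ and $n_t=\int m_tm_t'\,d\gamma(x_t)$. By the symmetry of $M$, the number $n_t$ is the density at $v=(b_t,b_t')$, relative to $\gamma$, of a centered Gaussian vector with covariance

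$$\Sigma=\begin{bmatrix}I&\rho^2O_t\\ \rho^2O_t^T&I\end{bmatrix}.$$

Since $I-\Sigma^{-1}\preceq\Sigma-I$,

$$n_t=(\det\Sigma)^{-1/2}e^{v^T(I-\Sigma^{-1})v/2}\le\det(I-O_tO_t^T)^{-1/2}\,e^{\rho^2b_t^TO_tb_t'}.$$

On $\mathcal G\cap\mathcal G'$, the bound $\|O_t\|\le1$, the Cauchy–Schwarz inequality and (13) give

$$\sum_tb_t^TO_tb_t'\le\sum_t\bar b_t^TO_t\bar b_t'+2\eta N^2\le\tau^2H+2\eta N^2.$$

The function $\prod_t(m_tm_t'/n_t)$ has integral one, as is seen by integrating $x_P,\dots,x_1$ in this order. Consequently

$$\int\tilde\ell\,\tilde\ell'\,d\gamma\le\mathbf 1_{\{a,a'\text{ regular}\}}\,\Lambda\,e^{\tau^2H+2\eta N^2}. \tag{14}$$

Define $G(X)=\mathbb E[\mathbf 1_{\{\kappa(W,W')>\delta\}}\tilde\ell(X)\tilde\ell'(X)]$, averaging over both coders and their indices. Apply Hölder's inequality to the indicator of $\kappa>\delta$ and the two random factors in (14), with exponents $\nu$, $1+\varepsilon$ and $\nu$, where $\nu=2(1+\varepsilon)/\varepsilon$. By (11) and Lemmas 5.6 and 5.7,

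$$\int G\,d\gamma\le\exp\Big[\Big(-\frac{\alpha\delta^2}\nu+\frac\eta{\varepsilon^2}+2\eta+o(1)\Big)N^2\Big]. \tag{15}$$

This tends to zero when $\eta$ is small enough.

*Step 3: estimation.* Put $F(X)=\mathbb E[\Phi(W)\tilde\ell(X)]$ and $L(X)=\mathbb E\tilde\ell(X)$. Then $\int L\,d\gamma\le1$, and

$$\|F\|^2=\mathbb E[\kappa(W,W')\tilde\ell\,\tilde\ell']\le\delta L^2+G.$$

For every continuous tensor-valued function $\psi$ with $\|\psi\|\le1$, it follows that

$$\mathbb E\langle\psi(X^\rho),\Phi(W)\rangle\le\Pr(\mathcal G^c)+\int\|F\|\,d\gamma\le\Pr(\mathcal G^c)+\sqrt\delta+\Big(\int G\,d\gamma\Big)^{1/2}.$$

By (15), the right side is at most $\eta+\sqrt\delta+o(1)$, uniformly in $\rho$ and $\psi$. Letting $\rho\to1$ with $N$ fixed gives the same bound for $X$. Approximation in $L^1$ of the law of $X$ extends it to all measurable $\psi$ with $\|\psi\|\le1$. Take $\psi=\Phi\circ\widehat W$. Since $\eta$ and $\delta$ can be arbitrarily small, the theorem follows. ∎

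Gaussian levels are generic almost surely. Under the prior of Theorem 5.8, the optimal expected overlap therefore tends to $0$ at $(1-\varepsilon)\sqrt{NK}$ vectors and, by Theorem 5.4, to $1$ at $(1+\varepsilon)\sqrt{NK}$ vectors.

## VI. CONCLUSIONS

Identification from a few more than $N$ vectors does not extend from uniform to generic scalar quantizers. For independent indices satisfying (2), with $N\to\infty$ and $K/N\to\infty$, the number of noiseless vectors needed for exact identification is asymptotic to $\sqrt{NK}$ for orthonormal transforms and to $\sqrt{2NK}$ for invertible ones. For a random orthonormal transform with Gaussian levels, the first threshold also governs approximate identification.

Several cases remain open. We have not treated $K=O(N)$, or coefficients with different collision probabilities. Structured non-uniform quantizers, such as those with a dead zone, are not generic and may need far fewer vectors. Finally, our estimators rely on exact ties. We do not know whether the thresholds can be reached in polynomial time, or how much noise can be tolerated.
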